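\documentclass[11pt,a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amsthm,amssymb}
\usepackage[section]{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem*{claim}{Claim}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\maximize}{maximize}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\vs}{\boldsymbol{s}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vo}{\boldsymbol{o}}
\newcommand{\zeros}{\mathbf{0}}
\newcommand{\unit}{\mathbf{1}}
\newcommand{\Fl}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MO}{\mathrm{MO}}
\newcommand{\EO}{\mathrm{EO}}

\begin{document}

\title{On greedy $k$-submodular maximization under a matroid constraint:\\ a proof without basis exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
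\noindent
A $k$-submodular function evaluates a selection of elements, each carrying one of $k$ labels.
Sakaue proved that the greedy algorithm maximizes a monotone $k$-submodular function under a matroid constraint to within a factor of $1/2$.
His proof turns an optimal solution into the greedy one through a sequence of feasible solutions, which is built by basis exchanges.

In this paper, we derive the theorem from a single induction.
The inductive step applies the augmentation axiom once and the defining inequality of $k$-submodularity once.
It needs no exchange lemma and no sequence of feasible intermediate solutions.
The algorithm and its $O(M|E|(\MO+k\EO))$ running time are unchanged.
Here $E$ is the ground set, $M$ is the rank of the matroid, and $\MO$ and $\EO$ are the costs of a membership query and a function evaluation.
\end{abstract}

\section{Introduction}

A real function $f$ on the subsets of a finite set $E$ is \emph{submodular} when $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y\subseteq E$.
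The $k$-submodular functions of Huber and Kolmogorov~\cite{HK} extend this notion to $k$ disjoint subsets $X_1,\dots,X_k$.
We record such subsets as a vector $\vx\in\{0,1,\dots,k\}^E$, with $\vx(e)=i$ for $e\in X_i$ and $\vx(e)=0$ for all remaining elements.
Then $f:\{0,1,\dots,k\}^E\to\R$ is \emph{$k$-submodular} when
\[
f(\vx)+f(\vy)\ge f(\vx\sqcup\vy)+f(\vx\sqcap\vy)\qquad\text{for all }\vx,\vy.
\]
The two operations are commutative and act coordinatewise: $i\sqcup i=i\sqcap i=i\sqcup0=i$ and $i\sqcap0=0$, while $i\sqcup i'=i\sqcap i'=0$ for distinct nonzero $i,i'$.
The function is \emph{monotone} when changing a zero coordinate to a nonzero one never decreases its value.

Ward and \v{Z}ivn\'y~\cite{WZ} obtained constant-factor approximations for unconstrained $k$-submodular maximization.
For monotone functions, Iwata, Tanigawa and Yoshida~\cite{ITY} achieved the ratio $k/(2k-1)$ and showed that it is asymptotically optimal in the oracle model.
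Ohsaka and Yoshida~\cite{OY} proved that the greedy algorithm has ratio $1/2$ when the total number of selected elements is bounded.
Sakaue~\cite{Sakaue} extended this to every matroid, thereby generalizing the theorem of Fisher, Nemhauser and Wolsey~\cite{FNW} for $k=1$.

In this paper, we give a simpler proof of Sakaue's theorem.
Recall that a \emph{matroid} $(E,\Fl)$ is given by a family $\Fl\subseteq 2^E$ of \emph{independent} sets such that
\begin{description}
\item[(M1)] the empty set is independent;
\item[(M2)] subsets of independent sets are independent;
\item[(M3)] for independent $A,B$ with $|A|<|B|$, some $e\in B\setminus A$ makes $A\cup\{e\}$ independent.
\end{description}
With $\supp(\vx):=\{e\in E\mid \vx(e)\ne0\}$ and $f$ monotone and $k$-submodular, the problem is
\begin{equation}\label{problem}
\maximize_{\vx\in\{0,1,\dots,k\}^E}\ f(\vx)\qquad\text{subject to }\ \supp(\vx)\in\Fl .
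\end{equation}

The proof in~\cite{Sakaue} first passes to an optimal solution supported on a basis, and it derives a basis exchange lemma by repeated augmentation.
It then inserts the greedy choices into the optimal solution one at a time, checking that each new vector is supported on a basis and extends the current greedy solution.
Finally, it bounds the loss in each exchange and sums the bounds.
This is the simplest earlier proof that we know of, and its construction is still used in later work, such as~\cite{NLZL,LDLZL}.
The continuous approach of~\cite{ZHW} requires a multilinear extension and a rounding step.

Our starting point is that the intermediate vectors need not be feasible.
They need only be well defined, so no element may receive two labels.
We induct on the last greedy step instead of the first, and set aside the element of the optimal solution that (M3) supplies.
This element lies outside all earlier greedy solutions, so its label cannot conflict with theirs.
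The exchange lemma, the sequence of bases and its invariants then become unnecessary, as does the passage to an optimal basis.

Several ingredients are borrowed.
Matching optimal elements with greedy steps at which they were available is classical for $k=1$.
See Conforti and Cornu\'ejols~\cite[Lemma~2.2]{CC}, and also Zhang et al.~\cite[Theorem~3]{ZCPM}, who find such a matching by augmentation in descending order.
Vectors that mix greedy and optimal labels are used in~\cite{WZ,ITY,OY,Sakaue}, and our estimate for one step combines submodularity, monotonicity and the greedy choice as in~\cite{OY,Sakaue}.
For $k=1$, an inductive bound of the same shape as ours, maintained by basis exchange, appears in Buchbinder, Feldman and Garg~\cite{BFG}.
What we add is the observation that the descending order by itself prevents label conflicts, together with an induction hypothesis that exploits it.

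Section~\ref{sec:prelim} fixes notation.
Section~\ref{sec:main} states and proves the theorem, using none of the results cited above.
Section~\ref{sec:concl} contains closing remarks.

\section{Preliminaries}\label{sec:prelim}

As in~\cite{Sakaue}, we normalize $f(\zeros)=0$; the proof uses only $f(\zeros)\ge0$.
The \emph{size} of $\vx$ is $|\supp(\vx)|$, and $\vx$ is \emph{feasible} if $\supp(\vx)\in\Fl$.
We write $\unit_e$ for the unit vector of $e\in E$.

Vectors are added in the usual way, but only when their supports are disjoint, so that the sum again lies in $\{0,1,\dots,k\}^E$.
If $\vs,\vu,\vz$ have pairwise disjoint supports, the definition of $k$-submodularity for the pair $\vs+\vz$, $\vs+\vu$ reads
\begin{equation}\label{eq:sub}
f(\vs+\vu+\vz)+f(\vs)\le f(\vs+\vz)+f(\vs+\vu).
\end{equation}

Let $M$ be the largest size of an independent set.
In~\cite{Sakaue}, the running time is stated in terms of the size of a maximal optimal solution.
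This is the same number, since by (M3) and monotonicity an optimal solution of size less than $M$ extends to a larger one.

\section{Greedy maximization under a matroid constraint}\label{sec:main}

We describe the algorithm, bound its running time, and then prove its guarantee.
Together, these give the following theorem.

\begin{thm}[Sakaue~\cite{Sakaue}]\label{thm:main}
For every $k\ge1$, the greedy algorithm finds a $1/2$-approximate solution of problem~\eqref{problem} in $O(M|E|(\MO+k\EO))$ time, where $\MO$ is the time to test membership in $\Fl$ and $\EO$ is the time to evaluate $f$.
\end{thm}

\subsection{The algorithm and its running time}

\begin{algorithm}[H]
\caption{The greedy algorithm}\label{alg:greedy}
\begin{algorithmic}[1]
\STATE $\vs^{(0)}\gets\zeros$.
\FOR{$j=1$ to $M$}
\STATE Among the feasible vectors $\vs^{(j-1)}+i\unit_e$ with $e\notin\supp(\vs^{(j-1)})$ and $1\le i\le k$, let $\vs^{(j)}$ be any one that maximizes $f$.
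\ENDFOR
\RETURN $\vs^{(M)}$.
\end{algorithmic}
\end{algorithm}

By (M3), Step~3 always has a candidate, so each $\vs^{(j)}$ is feasible and has size $j$.
An iteration makes at most $|E|$ membership queries and $k|E|$ evaluations, which gives the stated running time.
If $M$ is not known in advance, one stops when no candidate is left.

\subsection{Proof of the approximation ratio}

We compare $\vs^{(j)}$ with an arbitrary feasible vector $\vy$ of the same size.
An extra vector $\vz$, which need not be feasible, holds the elements that have been set aside.

\begin{claim}
Let $\vy$ be feasible and of size $j$, and let $\supp(\vz)$ be disjoint from both $\supp(\vy)$ and $\supp(\vs^{(j)})$. Then
\[
f(\vy+\vz)\le f(\vs^{(j)}+\vz)+f(\vs^{(j)}).
\]
\end{claim}

\begin{proof}
We use induction on $j$, for all $\vy$ and $\vz$ at once.
For $j=0$ we have $\vy=\vs^{(0)}=\zeros$, and the inequality says $f(\zeros)\ge0$.

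Let $j\ge1$ and write $\vs=\vs^{(j-1)}$.
By (M3), there is $e\in\supp(\vy)\setminus\supp(\vs)$ with $\supp(\vs)\cup\{e\}\in\Fl$.
Put $\vu=\vy(e)\unit_e$, so that $\vs+\vu$ is a candidate in iteration $j$.
Now move $\vu$ from $\vy$ to $\vz$.
The vector $\vy-\vu$ has size $j-1$ and is feasible by (M2), and $\supp(\vu+\vz)$ is disjoint from both $\supp(\vy-\vu)$ and $\supp(\vs)$.
Hence
\begin{align*}
f(\vy+\vz)
&\le f(\vs+\vu+\vz)+f(\vs) &&\text{by induction}\\
&\le f(\vs+\vz)+f(\vs+\vu) &&\text{by~\eqref{eq:sub}}\\
&\le f(\vs^{(j)}+\vz)+f(\vs^{(j)}),
\end{align*}
where the last line uses monotonicity for the first term and the greedy choice for the second.
\end{proof}

Let $\vo$ be any optimal solution, and let $j\le M$ be its size.
The claim with $\vy=\vo$ and $\vz=\zeros$, followed by monotonicity, gives
\[
f(\vo)\le 2f(\vs^{(j)})\le 2f(\vs^{(M)}).
\]
This proves Theorem~\ref{thm:main}.

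\section{Conclusions}\label{sec:concl}

We have obtained Sakaue's theorem, with its ratio and running time, from one induction that uses only the definitions.

The induction does not produce a sequence of basis exchanges, even implicitly.
For example, let $E=\{1,2,3,4\}$, let $\Fl$ consist of the sets that do not contain $\{1,2,3\}$, and let $f(\vx)=|\supp(\vx)|$.
Suppose that the algorithm selects $1,4,2$ in this order and that $\supp(\vo)=\{2,3,4\}$.
The induction may take $e=3$ at $j=3$ and $e=2$ at $j=2$.
At the latter step, $\vs+\vu+\vz$ has the dependent support $\{1,2,3\}$.
This is harmless, because $f$ is monotone and $k$-submodular on its whole domain.

\end{document}
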